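# How Many Retrieval Rounds Does Exemplar Selection Need? Tight Bounds for Nearest-Neighbor Pre-Filtering with a Linear Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Query-specific exemplar selection, as in KITE, picks $r$ of $n$ examples to reduce the error bound of a ridge predictor at one test query. A large bank is first pruned with a nearest-neighbor index, and the authors of KITE ask how the size of the resulting pool trades against quality. We determine this trade-off up to constant factors, for the linear kernel, worst-case banks of unit vectors, and black-box access to one exact index. A selector may search at arbitrary vectors in $t$ adaptive rounds and retrieve $N$ items in total. For ridge parameter $\beta$, large $n$, and $r^{C_0}\le N\le n^{1-\varepsilon}/r^3$ with $C_0$ an absolute constant, the best approximation ratio is

$$\Theta_\varepsilon\!\left(\frac{\beta}{1+\beta+r/T}\right),\qquad T=t+t^3\,\frac{\log N}{\log n}.$$

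For fixed $\beta$, one round therefore gives a ratio of order $1/r$ at every pool size in this range. If also $N=n^{\Omega(1)}$, then $\Theta(r^{1/3})$ rounds are necessary and sufficient for a constant ratio. The lower bound is unconditional and covers randomized selectors. It uses banks whose items are a constant distance apart, in dimension $O_\varepsilon(r^2\log n)$.

## 1 Introduction

In-context learning adapts a language model to a query by placing a few solved examples in the prompt. Singh et al. (2025) choose these examples with a criterion from kernel ridge regression. Their method, KITE, greedily adds the example that most reduces an error bound at the query, with an optional bonus for diversity.

Every greedy step scans the bank. For large banks, Singh et al. propose running the method on the $N$ nearest neighbors of the query. Their guarantee then compares the output only with the best subset of that pool, and they leave the trade-off between $N$ and quality open.

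A pool can fail by filling up with copies of one item. This failure has obvious remedies: remove duplicates, enlarge the pool, search at perturbed queries, or search again after seeing the first results. We study all of these together: *"If the bank is reached only through a nearest-neighbor index, how much of the optimal error reduction can be obtained from $N$ retrieved items and $t$ rounds of search?"*

We answer this question for the linear kernel on unit vectors, when $N$ lies between a fixed power of $r$ and $n^{1-\varepsilon}/r^3$ (Theorem 1). In this range, the worst-case ratio is governed by $T=t+t^3\log N/\log n$. There are three consequences.

- **A larger pool does not help a single round.** For $\beta\le1$, no one-round pre-filter has a guarantee better, up to constants, than that of keeping the one exemplar with the largest absolute correlation with the query.
- **Rounds and pool size help together.** Beyond $\sqrt{\log n/\log N}$ rounds, the ratio grows as the cube of the number of rounds. For fixed $\beta$, a constant ratio takes $\Theta(\min\{r,(r\log n/\log N)^{1/3}\})$ rounds.
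- **The ratio saturates at order $\beta/(1+\beta)$.** Greedy selection on the whole bank guarantees this order, and no number of rounds improves on it.

The lower bound hides the useful exemplars behind a chain of clusters. A search that lowers the scores of the known clusters raises the score of the next one, so each round uncovers one link. The matching algorithm sends Gaussian perturbations of points on a line segment to the index. It then runs KITE's relevance rule on everything retrieved.

### 1.1 Related Work

**Query-specific selection.** Greedy variance reduction at one point is used in local Gaussian process regression (Gramacy and Apley, 2015) and in test-time fine-tuning (Hübotter et al., 2025). The latter work points out that duplicates defeat nearest-neighbor retrieval. Guarantees for greedy selection go back to Das and Kempe (2011), and Harshaw et al. (2019) give one of order $\beta/(1+\beta)$ for Bayesian A-optimal design. These guarantees assume access to the entire ground set.

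**Computing through a search index.** Zharkov et al. (2026) approximate attention using black-box vector search. Black and So (2026) reconstruct a hidden point set from nearest-neighbor queries. We know of no earlier bounds on the number of retrieval rounds for subset selection.

**Parallel convex optimization.** Our techniques come from this area.

- Chain constructions appear in Nemirovski (1994) and Nesterov (2004). Bubeck et al. (2019) protect such a chain with a "wall" function. Our wall is a random polytope, analyzed as in Gluskin (1989).
- Duchi et al. (2012) use randomized smoothing for parallelism. Bubeck et al. (2019) and Carmon et al. (2023) reuse Gaussian samples throughout a ball.
- Ball acceleration (Monteiro and Svaiter, 2013; Carmon et al., 2020) gives the exponent $2/3$ in the inverse accuracy. At accuracy $r^{-1/2}$, this corresponds to our $r^{1/3}$.

The exponent $2/3$ is known to be optimal, up to logarithms, for minimizing a maximum of convex functions (Carmon et al., 2021). The same holds for matrix games with matrix-vector queries (Kornowski and Shamir, 2024; Karmarkar et al., 2026; see Wu and Fang, 2026, for randomized lower bounds).

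Those results do not give Theorem 1. Their algorithms make full passes over the data, and their lower bounds concern different oracles. Our hard bank must withstand up to $N$ simultaneous top-$k$ searches at unrestricted vectors. Our bounds also match with no logarithmic gap, which is needed to detect the effect of $N$ at all.

## 2 Problem Formulation

The bank $\mathcal X$ consists of $n$ unit vectors in a Euclidean space, and the query $z$ is a unit vector. Fix a budget $r\ge2$ and a ridge parameter $\beta>0$. For $S\subseteq\mathcal X$, let $V_S=\beta I+\sum_{x\in S}xx^\top$.

With the linear kernel, the objective of Singh et al. is $f_z(S)=-z^\top V_S^{-1}z$. This is negative, so we measure ratios on the gain

$$F(S)=\beta\big(f_z(S)-f_z(\emptyset)\big)=\min_w\Big\{\|w-z\|^2+\frac1\beta\sum_{x\in S}\langle w,x\rangle^2\Big\}.\tag{1}$$

The minimizer is $w_S=\beta V_S^{-1}z$. The gain lies in $[0,1]$ and is the fraction of the squared error bound that $S$ removes. Write $\mathrm{OPT}=\max_{|S|\le r}F(S)$.

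The Sherman–Morrison formula gives, for $x\notin S$,

$$F(S\cup\{x\})-F(S)=\frac{\langle w_S,x\rangle^2}{\beta+\beta x^\top V_S^{-1}x}\ge\frac{\langle w_S,x\rangle^2}{1+\beta}.\tag{2}$$

*Greedy* maximizes this increment $r$ times. It is KITE with diversity weight zero.

**Definition 1 (Selector).** A *call* $(w,k)$, with $w\neq0$, returns the indices and vectors of the $k$ items with the largest *score* $\langle w,x\rangle$. These are the $k$ nearest neighbors of $w$. Ties go to the smaller index, and the call costs $k$.

An *$(N,t)$-selector* is a randomized algorithm that knows $n,r,\beta,z$ and sees the bank only through calls. It makes $t$ rounds of calls, of total cost at most $N$. The calls of a round may depend on all earlier rounds. The returned items form the *pool*, and the selector outputs at most $r$ of them. Its computation is unrestricted.

The pre-filter of Singh et al. is the single call $(z,N)$. Let $\alpha^*$ be the supremum of the $\alpha$ for which some $(N,t)$-selector attains $F(S)\ge\alpha\,\mathrm{OPT}$ with probability at least $2/3$, on every instance in every dimension. Throughout, logarithms are natural and

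$$\ell=\frac{\log n}{\log N},\qquad T=t+\frac{t^3}{\ell},\qquad C_\varepsilon=10^7\varepsilon^{-4}.$$

**Theorem 1 (The trade-off).** *There are absolute constants $c,C_0>0$ with the following property. Let $\varepsilon\in(0,1)$, $n\ge n_0(\varepsilon)$, $r\ge2$, $t\ge1$, $\beta>0$, and $r^{C_0}\le N\le n^{1-\varepsilon}/r^3$. Then*

$$\frac{c\,\beta}{1+\beta+r/T}\ \le\ \alpha^*\ \le\ \frac{4C_\varepsilon\,\beta}{1+\beta+r/T}.$$

Section 3 gives the right inequality and Section 4 the left. All proofs are in Appendix A.

## 3 Lower Bounds

In this section, $r\le N\le n^{1-\varepsilon}/r^3$ and $n\ge n_0(\varepsilon)$. Put

$$L=\log n,\qquad \eta=\varepsilon^2/100,\qquad d=\lceil10^4\eta^{-2}r^2L\rceil .$$

We work in $\mathbb R^{d+1}$, so $z^\perp$ has dimension $d$.

### 3.1 The Wall

Let $s(w)=\|w-\langle w,z\rangle z\|/\sqrt d$. This is the typical size of the score of a random unit vector in $z^\perp$. A selector could use a large $s(w)$ to reach hidden items by chance. We prevent this with a set of useless items that scores well in every direction. For $1\le k\le N$, define

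$$n'=\frac{n}{r^2L^4},\qquad W_k=\frac{\sqrt{2\log(n'/k)}}{1+2\eta}.$$

**Lemma 1 (Wall).** *For each size between $n/2$ and $n$, there is a set $\mathcal W$ of that many unit vectors in $z^\perp$ with two properties.*

1. *Distinct members have inner product at most $\eta/(10r)$ in absolute value.*
2. *For every $w$ and every $k\le N$, at least $k$ members have score at least $W_k\,s(w)$.*

The chance contribution to the score of a hidden item will be at most $h_k\,s(w)$, where

$$M=40rN,\quad a_k=(1+\eta)\sqrt{2\log(M/k)},\quad a_0=4\sqrt{\log M},\quad h_k=a_k+\eta a_0 .$$

**Lemma 2 (Decay rate).** *There is a $\theta\in(0,1)$ with $\theta\ge\varepsilon/16$ and $1-\theta\le10/\sqrt{\varepsilon\ell}$ such that $(1+\theta)h_k\le(1-\theta)W_k$ for all $1\le k\le N$.*

### 3.2 The Chain

Let $t\le r$, and let $\tau>0$ satisfy $C_\varepsilon T\tau^2\le1$. Draw the following vectors.

- Let $u_1,\dots,u_t$ be a uniformly random orthonormal sequence in $z^\perp$. Write $U_j=\operatorname{span}(z,u_1,\dots,u_j)$.
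- Given these, let $e_{j,l}$, for $j\le t$ and $l\le N$, be independent uniform unit vectors in $U_j^\perp$.
- Independently, let $v_1,\dots,v_r$ be the unit vertices of a uniformly rotated regular simplex in $z^\perp$, so that $\sum_l v_l=0$.

Set $B=\tau\,(1+(1-\theta)t)/\theta$ and $m_0=Bz$. For $j=1,\dots,t$, define

$$\kappa_j=\sqrt{1-\eta^2-\|m_{j-1}\|^2},\qquad c_j=m_{j-1}+\kappa_ju_j,\qquad m_j=m_{j-1}-(1-\theta)c_j.\tag{3}$$

Appendix A.3 shows that $\kappa_j>0$. The *clusters* and the *targets* are the sets of unit vectors

$$\mathcal C_j=\{c_j\pm\eta e_{j,l}:l\le N\},\qquad \mathcal G=\{\tau z+\sqrt{1-\tau^2}\,v_l:l\le r\}.$$

The bank lists a wall of size $n-2tN-r$, then $\mathcal C_1,\dots,\mathcal C_t$, then $\mathcal G$.

Recursion (3) has two useful features. First, $z$ is a positive combination of $m_i,c_1,\dots,c_i$. A search cannot favor the targets while suppressing all of these vectors. Second, the projections of $c_{i+1},c_{i+2},\dots$ onto $U_i$ are $m_i,\theta m_i,\dots$. A search that favors a later cluster therefore favors $\mathcal C_{i+1}$ more.

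**Theorem 2 (Few rounds).** *Let $r\le N\le n^{1-\varepsilon}/r^3$, $n\ge n_0(\varepsilon)$, $t\le r$, and $0<C_\varepsilon T\tau^2\le1$. For every $(N,t)$-selector there is a bank of $n$ unit vectors in $\mathbb R^{d+1}$, with pairwise distances at least $\varepsilon^2/200$, on which*

$$\mathrm{OPT}\ge\frac{r\tau^2}{\beta+r\tau^2}.$$

*With probability at least $4/5$, every set $S$ of at most $r$ items from the pool has $F(S)\le C_\varepsilon T\tau^2$.*

The bound covers all subsets of the pool, so a diversity bonus cannot evade it. The failure can also be large in absolute terms. Suppose $\omega=\sqrt{C_\varepsilon\beta T/r}<1$, and take $\tau^2=\omega/(C_\varepsilon T)$. Then the best $r$ exemplars remove at least a $1-\omega$ fraction of the squared error bound, while any $r$ retrieved exemplars remove at most an $\omega$ fraction.

**Theorem 3 (Any number of rounds).** *If $r\le N\le n^{1-\varepsilon}/r^3$ and $n\ge n_0(\varepsilon)$, then $\alpha^*\le(1+\varepsilon)\beta/(1+\beta)$ for every $t$.*

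## 4 Algorithm Design

Notation introduced in Section 3 is not used here.

### 4.1 Problem Reformulation

For $P\subseteq\mathcal X$ and a parameter $\rho>0$, define

$$\psi_P(w)=\max_{S\subseteq P,\ |S|\le r}\Big(\frac1r\sum_{x\in S}\langle w,x\rangle^2\Big)^{1/2},\qquad \Psi(P)=\min_w\Big\{\|w-z\|^2+\frac{\psi_P(w)^2}{\rho^2}\Big\}.$$

Write $\psi=\psi_{\mathcal X}$. This is a seminorm, and $\psi(w)\le\max_x|\langle w,x\rangle|\le\|w\|$. Up to scale, it is the dual of the $k$-support norm (Argyriou et al., 2012) applied to the scores.

**Lemma 3 (Value of a pool).** *If $\rho^2\ge(1+\beta)/r$, then $\mathrm{OPT}\le(r\rho^2/\beta)\,\Psi(\mathcal X)$. Moreover, greedy on any $P$ with $|P|\ge r$ attains gain at least $\Psi(P)/2$.*

In particular, greedy on the whole bank has ratio at least $\beta/(2+2\beta)$. Our task is to retrieve a pool with $\Psi(P)=\Omega(\Psi(\mathcal X))$, for $\rho$ as small as possible.

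A *probe* at $w$ makes the two calls $(\pm w,r)$. It finds a set $S$ attaining $\psi(w)$, and hence the vector

$$v(w)=\frac1{r\psi(w)}\sum_{x\in S}\langle w,x\rangle x .$$

We set $v(w)=0$ if $\psi(w)=0$, and a probe at $w=0$ makes no calls. If $P$ is the final pool, Cauchy–Schwarz gives

$$\langle v(w),w\rangle=\psi(w),\qquad \langle v(w),y\rangle\le\psi_P(y)\le\psi(y)\quad\text{for all }y.\tag{4}$$

Call $g$ *available* if it is a convex combination of vectors obtained from probes. An available $g$ satisfies $\langle g,y\rangle\le\psi_P(y)$ for all $y$, so $\|g\|\le1$.

**Definition 2 (Pursuit).** A pursuit at scale $R>0$ starts from $u=z$ and $E=0$. A *step* $(g,\nu)$ is allowed if $g$ is available and $\langle g,u\rangle\ge\nu\ge\rho R$. It makes the perceptron-style update

$$a=\min\Big\{\frac{\nu}{\|g\|^2},\frac{R^2-E}{\nu}\Big\},\qquad u\leftarrow u-ag,\qquad E\leftarrow E+a\nu .$$

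The pursuit *finishes* when $\|u-z\|^2+E\ge R^2$.

**Lemma 4 (Certificate).** *If a pursuit at scale $R$ finishes, then the pool satisfies $\Psi(P)\ge R^2/4$.*

A step that does not finish adds $\nu^2/\|g\|^2$ to $E$ and leaves $E<R^2$. Short available vectors therefore give fast progress.

### 4.2 Accelerated Retrieval

Put $H=\sqrt{6\log n}$ and $\Lambda=16\sqrt{6\ell}$. For a *level* $\nu>0$, define

$$\sigma=\frac{\nu}{4H},\qquad \delta=\frac{\nu}{\Lambda},\qquad \bar\psi_\nu(w)=\mathbb E\,\psi(w+\sigma\zeta),\quad \zeta\sim\mathcal N(0,I).$$

Jensen's inequality and $\mathbb E\,\psi(\zeta)\le\sqrt{2\log(2n)}\le H$ give $\psi\le\bar\psi_\nu\le\psi+\nu/4$.

**Lemma 5 (One round).** *Suppose $r^{C_0}\le N\le n$, $\ell\le r^2$, and $1/r\le\rho^2\le1$. Let $\rho R\le\nu\le R$ and $\|w-u\|\le9R$. One round of cost at most $N/(2r^2)$ produces an available $g$ and a point $w^+$ within $\delta$ of the segment $[w,u]$. With probability at least $1-1/(10r)$, they satisfy*

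$$\langle g,u\rangle\ge\psi(w^+)-\nu,\tag{5}$$

$$\bar\psi_\nu(w^+)\le\bar\psi_\nu(w)-\delta\,(\|g\|-\rho/2).\tag{6}$$

A long $g$ lowers $\bar\psi_\nu$, and a short $g$ advances the pursuit. Balancing these two kinds of progress gives the cubic term.

**Algorithm 1.**

1. Replace $t$ by $\min\{t,r\}$, and update $T$ accordingly. Set $\rho^2=(1+\beta)/r+10^9/T$. In the first round, probe at $z$.
2. If $\rho<1$ and $\psi(z)>0$, start one pursuit for each $R=2^i\psi(z)$ with integer $0\le i\le\log_2(1/\rho)$. Run them in parallel for the remaining rounds, stopping each when it finishes.
   - *Case $t^2\le\ell$.* In each round, probe at $u$ and take the step $(v(u),\rho R)$. Abandon the pursuit if this step is not allowed.
   - *Case $t^2>\ell$.* Start from $w=z$ and $\nu=R$. In each round, apply Lemma 5 and set $w\leftarrow w^+$. If $\langle g,u\rangle\ge\nu$, take the step $(g,\nu)$. Otherwise halve $\nu$. Abandon the pursuit if $\nu<\rho R$ or $\|w-z\|>8R$.
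3. Run greedy on the pool.

**Theorem 4 (Algorithm performance).** *If $r^{C_0}\le N\le n$, then Algorithm 1 is an $(N,t)$-selector. On every instance, with probability at least $9/10$, it returns a set $S$ with*

$$F(S)\ge\frac{c\,\beta}{1+\beta+r/T}\,\mathrm{OPT}.$$

## 5 Conclusion

Under the assumptions of Theorem 1, the worst-case quality of pre-filtered exemplar selection depends on the pool size only through $\log N/\log n$, up to constants. Enlarging a one-round pool does not change the order of the guarantee. With polynomially large pools and fixed $\beta$, order $r^{1/3}$ rounds are necessary and sufficient to recover a constant ratio.

## Limitations

The results are worst-case and asymptotic. The constants and the exponent $C_0$ are large, so Algorithm 1 establishes tightness and is not proposed for deployment. We study the ridge objective, not the accuracy of a language model.

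The lower bounds concern the linear kernel and one index over the original vectors. They do not cover indexes built from other representations of the bank, or direct access to items by their indices. The algorithm assumes exact search. We do not determine the trade-off outside $r^{C_0}\le N\le n^{1-\varepsilon}/r^3$.

## Appendix A: Theoretical Proofs

We use the spherical cap bound (Ball, 1997). If $e$ is a uniform unit vector in a $p$-dimensional subspace, $y$ is fixed, and $x\ge0$, then

$$\Pr\big[|\langle y,e\rangle|>x\|y\|\big]\le2e^{-px^2/2}.\tag{7}$$

In A.1–A.4, "large $n$" means $n\ge n_0(\varepsilon)$. The assumptions of Section 3 give $r\le n^{1/4}$. For large $n$ they also give $M\le40L^4n^{-\varepsilon}n'\le n^{-\varepsilon/2}n'$. Hence, for $1\le k\le N$,

$$\varepsilon L/2+\log(M/k)\le\log(n'/k)\le L.\tag{8}$$

### A.1 Proof of Lemma 1

Draw the members independently as $e=\zeta/\|\zeta\|$, with $\zeta$ a standard Gaussian vector in $z^\perp$. By (7), a given pair violates the first property with probability at most $2n^{-50}$.

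Fix a unit vector $y\in z^\perp$ and $k\le N$. Let $x=(1+2\eta)W_k$, which lies in $[\sqrt{\varepsilon L},\sqrt{2L}]$ by (8). We use two standard bounds:

$$\Pr[\langle y,\zeta\rangle\ge x]\ge\frac{e^{-x^2/2}}{6x}\quad(x\ge1),\qquad \Pr[\|\zeta\|>(1+\eta)\sqrt d]\le e^{-\eta^2d/2}.$$

For large $n$, they give

$$\Pr\Big[\langle y,e\rangle\ge\frac{x}{(1+\eta)\sqrt d}\Big]\ge\frac{k}{6\sqrt{2L}\,n'}-n^{-2}\ge\frac{k}{n'L}.$$

The expected number of members reaching this threshold is at least $kr^2L^3/2\ge2k$. By the Chernoff bound, fewer than $k$ reach it with probability at most $\exp(-r^2L^3/16)$.

Take a union bound over $k\le N$ and over $y$ in a $1/n$-net of the unit sphere of $z^\perp$. There are at most $N(3n)^d=\exp(O_\varepsilon(r^2L^2))$ cases, so the total failure probability tends to zero.

Passing from a net point to an arbitrary unit vector loses at most $1/n$ in score. The available slack is $\eta W_k/((1+\eta)\sqrt d)$, which exceeds $1/n$ for large $n$. Scaling gives the second property for all $w$. ∎

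### A.2 Proof of Lemma 2

By (8), $\log(M/k)\le(1-\varepsilon/2)\log(n'/k)$, $\log M\le L$, and $2\log(n'/k)\ge\varepsilon L$. Therefore

$$\frac{h_k}{W_k}\le(1+2\eta)\Big[(1+\eta)\Big(1-\frac\varepsilon4\Big)+\frac{4\eta}{\sqrt\varepsilon}\Big]\le1-\frac\varepsilon8.$$

Also $M\le40N^2\le N^8$, so $h_k\le4.2\sqrt{\log N}$. Since $W_k\ge\sqrt{\varepsilon L}/1.02$, this gives $h_k/W_k\le5/\sqrt{\varepsilon\ell}$.

Let $q=\min\{1-\varepsilon/8,\ 5/\sqrt{\varepsilon\ell}\}$ and $\theta=(1-q)/(1+q)$. Then $\theta\ge\varepsilon/16$, $1-\theta\le2q$, and $(1-\theta)/(1+\theta)=q\ge h_k/W_k$. ∎

### A.3 Proof of Theorem 2

**The construction is well defined.** Lemma 2 gives

$$\frac{8tB^2}{\theta}\le\frac{16\tau^2}{\theta^3}\Big(t+\frac{100t^3}{\varepsilon\ell}\Big)\le C_\varepsilon T\tau^2\le1.\tag{9}$$

In particular, $\tau^2\le B^2\le1/8$. From (3),

$$m_j=\theta m_{j-1}-(1-\theta)\kappa_ju_j.\tag{10}$$

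Thus $b_j=\|m_j\|^2/(1-\eta^2)$ satisfies

$$b_j=\theta^2b_{j-1}+(1-\theta)^2(1-b_{j-1}).$$

This affine map sends $[0,1-\theta/2]$ into itself. Indeed, its value at $0$ is $(1-\theta)^2$, and its value at $1-\theta/2$ is at most $(\theta^2+(1-\theta)^2)(1-\theta/2)$. Since $b_0\le1/2$, we get $\kappa_j^2\ge(1-\eta^2)\theta/2\ge\theta/4$ for all $j$. The numbers $\kappa_j$ are deterministic.

Also $2tN+r\le n/2$ for large $n$, so Lemma 1 supplies the wall. We fix it from now on.

**The optimum is large.** The mean of the targets is $\tau z$. Hence $\sum_{x\in\mathcal G}\langle w,x\rangle^2\ge r\tau^2\langle w,z\rangle^2$, and (1) gives

$$F(\mathcal G)\ge\min_{y\in\mathbb R}\Big\{(1-y)^2+\frac{r\tau^2}{\beta}y^2\Big\}=\frac{r\tau^2}{\beta+r\tau^2}.\tag{11}$$

**An auxiliary run.** Fix the selector's random seed. Let $\mathcal X_i=\mathcal W\cup\mathcal C_1\cup\dots\cup\mathcal C_i$. In an auxiliary run, answer the calls of round $i$ from $\mathcal X_i$ alone. Stop this run if the selector is undefined on the answers or would exceed its budget.

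The calls of round $i+1$ are then determined by $\mathcal F_i=(u_j,e_{j,l})_{j\le i,\,l\le N}$. For $j>i$, equations (3) and (10) give

$$c_j=\theta^{\,j-i-1}m_i+\tilde c_j,$$

where $\tilde c_j$ is a fixed linear combination of $u_{i+1},\dots,u_j$ of norm at most one.

Condition on $\mathcal F_i$. For $j>i$, the direction of $\tilde c_j$ and each $e_{j,l}$ are marginally uniform in $U_i^\perp$. This space has dimension $d-i\ge d/(1+\eta)^2$. Each $v_l$ is uniform in $z^\perp$.

Consider a call $(w,k)$ in round $i+1$, and write $s=s(w)$. Say that the call is *good* if, for all $j>i$ and all $l$,

$$|\langle w,\tilde c_j\rangle|\le a_ks,\qquad |\langle w,v_l\rangle|\le a_ks,\qquad |\langle w,e_{j,l}\rangle|\le a_0s.$$

Apply (7) to the projection of $w$ on $z^\perp$. The conditional probability that the call is not good is at most

$$\frac{4rk}{M}+\frac{2rN}{M^4}\le\frac{0.11\,k}{N}.$$

The costs sum to at most $N$. Summing over calls and taking expectations, all calls are good with probability at least $0.89$.

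**A good call is answered correctly.** Put

$$G=\max\{0,\langle w,m_i\rangle,\langle w,c_1\rangle,\dots,\langle w,c_i\rangle\}.$$

Summing (3) gives $Bz=m_i+(1-\theta)\sum_{j\le i}c_j$. By the choice of $B$, it follows that $\tau\langle w,z\rangle\le\theta G$. For $j\ge i+2$, we also have $\theta^{\,j-i-1}\langle w,m_i\rangle\le\theta G$. So every item outside $\mathcal X_{i+1}$ has score at most $\theta G+h_ks$.

Let $Y$ be the $k$-th largest score in $\mathcal X_{i+1}$. The wall gives $Y\ge W_ks\ge0$. In each of the $N$ pairs $c_j\pm\eta e_{j,l}$, one item scores at least $\langle w,c_j\rangle$. Hence $Y\ge\langle w,c_j\rangle$ for all $j\le i+1$. Since $\langle w,c_{i+1}\rangle\ge\langle w,m_i\rangle-h_ks$, we obtain $Y\ge G-h_ks$.

Combining the two lower bounds on $Y$ and using Lemma 2,

$$Y\ge\theta(G-h_ks)+(1-\theta)W_ks\ge\theta G+h_ks.$$

The items of $\mathcal X_{i+1}$ come first in the bank, so they win ties. The true answer therefore equals the auxiliary answer. By induction on rounds, if all auxiliary calls are good, the two runs coincide and the pool lies in $\mathcal X_t$.

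**Near-orthogonality.** Consider the family of at most $n$ vectors formed by the wall, the $u_j$, the $e_{j,l}$, and the $v_l$. Let $\mathcal I$ be the event that any two of them, other than two simplex vertices, have inner product at most $\eta/(10r)$ in absolute value.

This holds automatically for two wall vectors and for two of the $u_j$. In every other pair, we can condition so that one vector is fixed and the other is uniform in a subspace of dimension at least $d/2$. By (7), $\Pr[\mathcal I]\ge1-2n^{-23}$.

**The pool has small gain.** Assume $\mathcal I$, and let $S\subseteq\mathcal X_t$ have at most $r$ items. Collect $u_1,\dots,u_t$, the wall vectors in $S$, and the $e_{j,l}$ occurring in items of $S$. These are at most $2r$ vectors in $z^\perp$. By Gershgorin's theorem, their Gram matrix is at least $I/2$.

Hence there is a $y\in z^\perp$ that satisfies $\langle y,u_j\rangle=B/\kappa_j$ for every $j$, is orthogonal to the other collected vectors, and has

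$$\|y\|^2\le2\sum_j\frac{B^2}{\kappa_j^2}\le\frac{8tB^2}{\theta}.$$

Let $w=z-y$. Then $\langle w,m_0\rangle=B$, and induction with (3) gives $\langle w,c_j\rangle=0$ and $\langle w,m_j\rangle=B$ for all $j$. Thus $w$ is orthogonal to every item of $S$. By (1) and (9),

$$F(S)\le\|y\|^2\le C_\varepsilon T\tau^2 .$$

**The items are separated.** Assume $\mathcal I$, and take a cluster item $x=c_j\pm\eta e$, so that $|\langle x,e\rangle|=\eta$. Its partner $c_j\mp\eta e$ is at distance $2\eta$. Every other item $x'$ satisfies

$$|\langle x',e\rangle|\le(\sqrt t+1)\frac{\eta}{10r}\le\frac\eta5,$$

so $\|x-x'\|\ge\eta/2$. Two items outside the clusters have inner product at most $1/8$. All distances are therefore at least $\eta/2=\varepsilon^2/200$.

For every seed, with probability at least $4/5$ over the bank, $\mathcal I$ holds and the pool lies in $\mathcal X_t$. By averaging, there is a fixed bank for which both hold with probability at least $4/5$ over the seed. ∎

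### A.4 Proof of Theorem 3

Let $\tau^2=\eta\min\{1,\beta/r\}$, and take a wall of size $n-r$. The bank lists the *decoys* $\tau z+\sqrt{1-\tau^2}\,e$ for $e\in\mathcal W$, followed by the targets $\mathcal G$.

Fix the seed, and answer all calls from the decoys. The calls are then independent of the simplex. By (7), with probability at least $1-2rN/M=0.95$, every call $(w,k)$ satisfies

$$\langle w,v_l\rangle\le a_ks(w)\le W_ks(w)\quad\text{for all }l.$$

All items have the same component along $z$. By Lemma 1 and the tie rule, the answers are then correct, and no target is retrieved.

Let $S$ be a set of at most $r$ decoys. Its Gram matrix $K_S$ is at least $(1-\tau^2)(1-\eta)I\succeq(1-\eta)^2I$. By the Woodbury identity,

$$F(S)=\tau^2\,\mathbf 1^\top(K_S+\beta I)^{-1}\mathbf 1\le\frac{r\tau^2}{(1-\eta)^2(1+\beta)}.$$

Together with (11), this gives

$$\frac{F(S)}{\mathrm{OPT}}\le\frac{(1+\eta)\beta}{(1-\eta)^2(1+\beta)}\le\frac{(1+\varepsilon)\beta}{1+\beta}.$$

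Averaging fixes one bank, as in A.3. ∎

### A.5 Proof of Lemma 3

For $|S|\le r$, the expression minimized in (1) is at most $\|w-z\|^2+r\psi(w)^2/\beta$. Since $r\rho^2/\beta\ge1$, the first claim follows.

Let $\hat F$ be the final gain of greedy on $P$. At least one of its $r$ steps gains at most $\hat F/r$. Let $S$ be the set held before that step. By (2), every $x\in P\setminus S$ has $\langle w_S,x\rangle^2\le(1+\beta)\hat F/r$. Hence

$$r\,\psi_P(w_S)^2\le\sum_{x\in S}\langle w_S,x\rangle^2+(1+\beta)\hat F .$$

Divide by $r\rho^2\ge1+\beta$ and add $\|w_S-z\|^2$. By (1), $\Psi(P)\le F(S)+\hat F\le2\hat F$. ∎

### A.6 Proof of Lemma 4

Each step satisfies

$$\|u-ag\|^2\le\|u\|^2-2a\nu+a^2\|g\|^2\le\|u\|^2-a\nu .$$

At the end, write $p=z-u=\sum_ia_ig_i$, $A=\sum_ia_i$, and $Q=\|p\|^2+E\ge R^2$. Summing over steps gives $\|z-p\|^2\le\|z\|^2-E$, that is, $2\langle p,z\rangle\ge Q$.

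Since $\rho RA\le E\le R^2$, we have $\rho^2A^2\le E$. For every $w$, availability and Cauchy–Schwarz give

$$\frac Q2\le\langle p,z\rangle\le\|p\|\,\|z-w\|+A\,\psi_P(w)\le\sqrt Q\,\Big(\|z-w\|^2+\frac{\psi_P(w)^2}{\rho^2}\Big)^{1/2}.$$

Thus $\Psi(P)\ge Q/4\ge R^2/4$. ∎

### A.7 Proof of Lemma 5

The assumptions give $39\le\Lambda\le40r$. Let $\mathcal K$ be the closed $\delta$-neighborhood of $[w,u]$. It is convex and has diameter at most $10R$.

Put $\xi=\delta\rho/4$ and $J=\lceil N^{1/16}\rceil$. Then $R/\xi\le4\Lambda/\rho^2\le160r^2$. For $C_0$ large enough, $10R/\sqrt J\le\xi$.

**A sequential procedure.** We first allow $J$ successive probes. Start from $y_1=w$. With independent standard Gaussian vectors $\zeta_j$, set

$$v_j=v(y_j+\sigma\zeta_j),\qquad y_{j+1}=\operatorname{Proj}_{\mathcal K}\Big(y_j-\frac{10R}{\sqrt J}\,v_j\Big).$$

Output $g=\frac1J\sum_{j\le J}v_j$ and $w^+=\frac1J\sum_{j\le J}y_j$.

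Expanding $\|y_{j+1}-y\|^2$ and telescoping gives the usual regret bound (Zinkevich, 2003). It holds on every sample path:

$$\frac1J\sum_j\langle v_j,y_j-y\rangle\le\frac{10R}{\sqrt J}\le\xi\qquad\text{for all }y\in\mathcal K.\tag{12}$$

Except with probability $2J/n^2$, we have $\psi(\zeta_j)\le H$ for all $j$. In that case, (4) gives

$$\langle v_j,y_j\rangle=\psi(y_j+\sigma\zeta_j)-\sigma\langle v_j,\zeta_j\rangle\ge\psi(y_j)-2\sigma H=\psi(y_j)-\nu/2 .$$

Take $y=u$ in (12). Convexity of $\psi$ and $\xi\le\nu/2$ then give (5).

Next take $y=w-\delta g/\|g\|$ in (12), or $y=w$ if $g=0$. With (4), this yields

$$\delta\|g\|\le\xi+\frac1J\sum_j\langle v_j,w-y_j\rangle\le\xi+\frac1J\sum_j\big[\psi(w+\sigma\zeta_j)-\psi(y_j+\sigma\zeta_j)\big].$$

The $j$-th bracket has absolute value at most $10R$. Given the past, its mean is $\bar\psi_\nu(w)-\bar\psi_\nu(y_j)$. The centered brackets are martingale differences. By Chebyshev's inequality, their average exceeds $\xi$ with probability at most

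$$\frac{100R^2}{J\xi^2}=O(r^4N^{-1/16}).$$

Outside this event, convexity gives $\delta\|g\|\le2\xi+\bar\psi_\nu(w)-\bar\psi_\nu(w^+)$. This is (6).

**Simulation in one round.** Let $D=\frac12\sqrt{\log N}$, so that $2\delta=\sigma D$. Choose a $\delta$-net of the segment with at most $9R/\delta+1=O(r^{3/2})$ centers. Every point of $\mathcal K$ is within $\sigma D$ of a center.

For each center $o$ and each $j\le J$, draw an independent batch of $\lceil\sqrt N\rceil$ points from $\mathcal N(o,\sigma^2I)$. Probe at all of these points in one round. The cost is $O(r^{5/2}N^{9/16})$.

Now run the sequential procedure on the stored answers. At step $j$, let $o$ be a center nearest to $y_j$. Let $\phi$ be the density of $\mathcal N(y_j,\sigma^2I)$ with respect to $\mathcal N(o,\sigma^2I)$. Scan batch $(o,j)$, accepting each point with probability

$$N^{-3/8}\,\phi\cdot\mathbf 1[\phi\le N^{3/8}].$$

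Use the first accepted point in place of $y_j+\sigma\zeta_j$. If none is accepted, use the first point of the batch. The batches with index $j$ are independent of all earlier steps.

Under $\mathcal N(y_j,\sigma^2I)$, the variable $\log\phi$ is Gaussian with mean $b^2/2$ and variance $b^2$, where $b=\|y_j-o\|/\sigma\le D$. Since $N^{3/8}=e^{3D^2/2}$, the event $\phi>N^{3/8}$ has probability at most $e^{-D^2/2}=N^{-1/8}$. An accepted point has the desired law conditioned on the complement of this event.

Each point is accepted with probability at least $N^{-3/8}/2$. The whole batch is therefore rejected with probability at most $\exp(-N^{1/8}/2)\le N^{-1/8}$. Coupling step by step, the simulated and sequential procedures differ in total variation by at most $2JN^{-1/8}$.

The total failure probability is $O(r^4N^{-1/16})$. Since $r\ge2$ and $N\ge r^{C_0}$, a large absolute $C_0$ makes this at most $1/(10r)$ and makes the cost at most $N/(2r^2)$. ∎

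### A.8 Proof of Theorem 4

If $t\ge r$, then $r/T\le1$. Replacing $t$ by $r$ thus changes the claimed bound by at most a factor of two, so assume $t\le r$.

There are at most $1+\frac12\log_2r\le r$ pursuits, each lasting fewer than $r$ rounds. Each round of a pursuit costs at most $N/(2r^2)$. The total cost is therefore at most $2r+N/2\le N$.

Lemma 5 applies whenever it is invoked. In that case $\ell<t^2\le r^2$, and an active pursuit has $\|u-z\|<R$, $\|w-z\|\le8R$, and $\rho R\le\nu\le R$.

Write $\Gamma^2=\Psi(\mathcal X)$. We show that $\Psi(P)\ge\Gamma^2/1296$ with probability at least $9/10$. Since $r\rho^2=1+\beta+10^9r/T$, Lemma 3 then proves the theorem.

**Choosing the scale.** After the first probe, $\psi(z)=\psi_P(z)\le\|z-w\|+\psi_P(w)$ for all $w$. By Cauchy–Schwarz,

$$\Psi(P)\ge\frac{\psi(z)^2}{1+\rho^2}.$$

Taking $w=z$ in the definition of $\Psi$ gives $\Gamma\le\psi(z)/\rho$. These two bounds suffice if $\rho\ge1$ or $\Gamma\le9\psi(z)$.

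Otherwise, one of the pursuits has $R\le\Gamma/9<2R$. By Lemma 4, it is enough to show that this pursuit finishes. For this $R$, the definition of $\Gamma$ gives

$$\psi(y)\ge\rho\sqrt{81R^2-64R^2}\ge4\rho R\qquad\text{whenever }\|y-z\|\le8R.\tag{13}$$

Since $\rho<1$, we have $T>10^9$ and in particular $t\ge2$.

**Case $t^2\le\ell$.** Here $T\le2t$. By (4) and (13), every step is allowed. Each step that does not finish adds at least $\rho^2R^2$ to $E$. Including the first probe, the number of rounds needed is at most $\rho^{-2}+2\le3\rho^{-2}\le t$.

**Case $t^2>\ell$.** Here $T\le2t^3/\ell$. With probability at least $9/10$, (5) and (6) hold in every round of this pursuit. Assume that they do.

Each level $\nu$ begins with $\psi(w)\le4\nu$. For the first level, this follows from $\psi(z)\le R$. A later level begins when the previous level $2\nu$ is halved, and then (5) gives $\psi(w^+)<4\nu$. In particular, $\bar\psi_\nu(w)\le5\nu$ at the start of the level.

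The rounds at level $\nu$ consist of $m$ steps that do not finish, followed by at most one more round. Let $g_1,\dots,g_m$ be the vectors of these steps. Since $E<R^2$ after them,

$$\sum_{i\le m}\|g_i\|^{-2}\le R^2/\nu^2 .$$

In particular, $\|g_i\|\ge\nu/R\ge\rho$. By (6), step $i$ lowers the nonnegative function $\bar\psi_\nu$ by at least $\delta\|g_i\|/2$. Therefore

$$\sum_{i\le m}\|g_i\|\le10\nu/\delta=10\Lambda .$$

Hölder's inequality now gives

$$m^3\le\Big(\sum_i\|g_i\|\Big)^2\sum_i\|g_i\|^{-2}\le\Big(\frac{10\Lambda R}{\nu}\Big)^2.\tag{14}$$

We check that the pursuit is never abandoned. Each round increases $\max\{R,\|w-z\|\}$ by at most $\delta=\nu/\Lambda$. By (14) and $\Lambda\ge39$, the total increase over the levels $\nu=2^{-i}R$ is at most

$$R\sum_{i\ge0}\Big[\Big(\frac{100}{\Lambda}\Big)^{1/3}2^{-i/3}+\frac{2^{-i}}{\Lambda}\Big]<7R .$$

So $\|w-z\|\le8R$ throughout. Whenever a level $\nu$ is halved, (13) and (5) give $4\rho R\le\psi(w^+)<2\nu$. The new level therefore exceeds $\rho R$.

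Finally, sum (14) over the dyadic levels between $\rho R$ and $R$. Using $\Lambda^2=1536\,\ell$ and $\rho^{-2}\le2t^3/(10^9\ell)$, the number of rounds is at most

$$\sum_\nu2\Big(\frac{10\Lambda R}{\nu}\Big)^{2/3}\le6\Big(\frac{10\Lambda}{\rho}\Big)^{2/3}\le6t\Big(\frac{307200}{10^9}\Big)^{1/3}<\frac t2\le t-1 .$$

The pursuit is not abandoned and does not run out of rounds, so it finishes. ∎

### A.9 Proof of Theorem 1

Theorem 4 gives the left inequality. Theorem 3 gives $\alpha^*\le2\beta/(1+\beta)$. We claim that also $\alpha^*\le2C_\varepsilon\beta T/r$. There are three cases.

- If $t>r$, the claim follows from the bound of Theorem 3.
- If $C_\varepsilon\beta T/r>1$, it follows from $\alpha^*\le1$.
- Otherwise, apply Theorem 2 with $\tau^2=\beta/r$. Then $\mathrm{OPT}\ge1/2$, while $F(S)\le C_\varepsilon\beta T/r$ with probability at least $4/5$.

Combining the two bounds,

$$\alpha^*\le2C_\varepsilon\beta\,\min\Big\{\frac1{1+\beta},\frac Tr\Big\}\le\frac{4C_\varepsilon\beta}{1+\beta+r/T}.\qquad∎$$
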